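# Wide ReLU Networks with Layernorm and Attention Always Have a Limit, and Whether It Is Gaussian Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang (2019) proved that wide random networks assembled from standard layers converge to Gaussian processes, provided two nondegeneracy hypotheses hold whenever layernorm or attention is present. We ask what is true without these hypotheses. For every ReLU network built from dense, convolutional or recurrent layers, skip connections, pooling, layernorm, and attention at any scaling, we prove that the infinite-width limit exists and is a mixture of Gaussian processes. This follows from a Master Theorem for piecewise linear tensor programs that needs no rank stability, no continuity, and no condition on scaling. The theorem allows transposes, so it also covers finitely many steps of training. The limit need not be Gaussian, and it can be governed by a Poisson number of exceptional neurons. We use such neurons to encode Diophantine equations, and conclude that no algorithm decides whether a given network converges to a Gaussian process. With a single sine activation, even the existence of a limit fails.

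## 1 Introduction

The correspondence between wide neural networks and Gaussian processes (GPs) began with shallow networks [15] and was later extended to deep ones [12, 14]. Yang [21] then treated all common architectures at once, by writing them in a language called Netsor and proving a law of large numbers for its programs.

For layernorm and attention, that theorem carries two hypotheses, *parameter-control* and *rank stability*. Later versions exchange them for pseudo-Lipschitz continuity [22, 24]. All these conditions prevent a network from magnifying a quantity that vanishes at infinite width. But a normalization layer rescales its input however small it is, and attention with logits $q^\top k/\sqrt n$ multiplies an average by $\sqrt n$. So the conditions are not automatic, which raises a question:

> *If standard layers are composed with no side conditions, is there still an infinite-width limit, and can we tell when it is Gaussian?*

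**Our Contributions.** For ReLU networks (Definition 2.2), the answers are yes and no.

1. All scalars of any piecewise linear tensor program converge jointly in distribution (Theorem 5.1). Hence every ReLU network converges to a mixture of GPs (Corollary 5.2).
2. Whether this mixture is a single GP is undecidable (Theorem 5.4). This holds with only ReLU, skip connections and layernorm. It also holds for continuous networks that use regularized layernorm and $1/\sqrt n$ attention.
3. Some restriction on the activation is necessary. One sine layer can leave a network with no limit (Proposition 5.5).

**Relation of This Paper with [21].** Our examples violate the hypotheses of the theorems in [21], so they do not contradict those theorems. They do refute the unqualified statement that every standard architecture is a GP. Theorem 5.1 removes the side conditions for a narrower class of nonlinearities, and it gives existence of the limit without a formula. It does not cover smooth activations, sigmoid gates, or batchnorm over three or more inputs.

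## 2 Mixtures of Gaussian Processes

**Definition 2.1.** A random function is a *mixture of GPs* if each finite list of its values is distributed as $\mathcal N(0,K)$ for some random positive semidefinite matrix $K$.

Such a list is Gaussian exactly when $K$ is almost surely constant. Indeed, its characteristic function along a direction $u$ determines the Laplace transform of $u^\top Ku$.

For $x,y\in\mathbb R^n$, write $\langle x,y\rangle=x^\top y/n$, $\bar x=\langle x,\mathbf 1\rangle$ and $x_+=\mathrm{ReLU}(x)$. Layernorm is
$$\mathrm{LN}_\varepsilon(x)=\frac{x-\bar x\mathbf 1}{\sqrt{\langle x,x\rangle-\bar x^2+\varepsilon}},\qquad \varepsilon\ge0 .$$
The version used in [21] is $\mathrm{LN}=\mathrm{LN}_0$. On constant vectors we set $\mathrm{LN}=0$, which is the limit as $\varepsilon\to0$.

**Definition 2.2.** A *ReLU network* of width $n$ starts from Gaussian embeddings $U\xi$ of its inputs and from bias vectors with iid Gaussian entries. Variance zero is allowed, so $\mathbf 1$ is available. The network applies a fixed finite composition of:

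- dense or convolutional layers with iid $\mathcal N(0,\sigma_W^2/n)$ weights, shared in any pattern;
- ReLU, and max or average pooling;
- skip connections, meaning linear combinations with fixed coefficients;
- $\mathrm{LN}_\varepsilon$ for any $\varepsilon\geq 0$, and unregularized batchnorm over two inputs;
- softmax attention on any earlier vectors, with logits $q^\top k/n^a$ for any fixed $a$.

Its outputs are $v^\top x/\sqrt n$, where $x$ is a computed vector and $v$ is an independent standard Gaussian vector.

## 3 Recap: What Rank Stability Rules Out

Rank stability requires that vectors multiplied by the same matrix have the same rank at large width as in the limit. Parameter-control requires a nonlinearity to depend continuously on its scalar parameters, at their limiting values. Artificial programs in [21] show that neither can be dropped. In fact, three standard layers suffice to break the Gaussian limit.

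Let $h^1,h^2$ be independent standard Gaussian embeddings of two tokens. Let $W_Q,W_K,W$ be independent, with $\mathcal N(0,1/n)$ entries. Apply self-attention with the $1/n$ scaling of [21]:
$$(a_i,1-a_i)=\mathrm{SoftMax}\big(\langle W_Qh^i,W_Kh^1\rangle,\langle W_Qh^i,W_Kh^2\rangle\big),\qquad o^i=W\big(a_ih^1+(1-a_i)h^2\big).$$
Batchnorm over the two tokens sends $o^1$ to $\operatorname{sgn}(o^1-o^2)$. Adding a skip connection from the first value vector gives
$$x=Wh^1+\operatorname{sgn}(o^1-o^2)=Wh^1+s\operatorname{sgn}(Wh^1-Wh^2),\qquad s=\operatorname{sgn}(a_1-a_2).$$
The symmetry $W_Q\mapsto-W_Q$ shows that $s$ is a fair sign. By the law of large numbers, $\langle x,x\rangle-(2+2s/\sqrt\pi)\to0$ in probability. So the output converges to
$$\tfrac12\mathcal N(0,2+2/\sqrt\pi)+\tfrac12\mathcal N(0,2-2/\sqrt\pi),$$
which is not Gaussian. Every nonlinearity here is parameter-controlled. Only rank stability fails: the two attention averages are linearly independent at finite width and coincide in the limit.

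This network magnifies a fluctuation of order $n^{-1/2}$. A deeper one can use that fluctuation as a threshold, count the neurons beyond it, and repeat at ever finer scales. A general theorem has to handle all these scales together.

## 4 $\mathrm{Netsor}^{\mathrm{PL}}$: Language for Piecewise Linear Computation

Call a function $\mathbb R^k\to\mathbb R$ *elementary* if its graph is first-order definable from $+,\times,<,\exp$ and real constants. This includes any finite formula made of arithmetic, roots, exponentials, logarithms and case distinctions. It also includes the entries of a matrix pseudoinverse. Continuity is not required.

**Definition 4.1.** A $\mathrm{Netsor}^{\mathrm{PL}}$ program is a finite list of vectors in $\mathbb R^n$ and scalars.

**Input.** The scalar $n$, the vector $\mathbf 1$, standard Gaussian vectors, and $n\times n$ matrices with iid $\mathcal N(0,1/n)$ entries. The random inputs are independent.

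**Body.** Each line applies one of these rules to earlier variables.

- **MatMul.** Form $Wx$ or $W^\top x$.
- **LinComb.** Form $\sum_i\theta_ix^i$, where the $\theta_i$ are scalars of the program.
- **Gate.** Form the vector with entries $1[x_\alpha>0]\,y_\alpha$.
- **Moment.** Form the scalar $\langle x,y\rangle$.
- **Scalar.** Apply an elementary function to earlier scalars.

**Output.** Any tuple of the scalars.

**Examples.** ReLU is Gate with $y=x$. Layernorm uses two Moments, Scalar lines, and one LinComb. Since $n$ is an input, any variable may be multiplied by any power of the width. Appendix A expresses all ReLU networks, together with their gradients.

## 5 The Infinite-Width Limit of a $\mathrm{Netsor}^{\mathrm{PL}}$ Program

**Theorem 5.1 ($\mathrm{Netsor}^{\mathrm{PL}}$ Master Theorem).** *Let $\theta_1,\dots,\theta_k$ be scalars of any $\mathrm{Netsor}^{\mathrm{PL}}$ program. For every bounded elementary $F$, the expectation $\mathbb E F(\theta_1,\dots,\theta_k)$ converges as $n\to\infty$. In particular, $(\theta_1,\dots,\theta_k)$ converges in distribution in $[-\infty,\infty]^k$.*

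The theorem applies to each average $\frac1n\sum_\alpha\psi(x^1_\alpha,\dots,x^l_\alpha)$ with $\psi$ piecewise linear. It applies equally to rescaled fluctuations $n^a(\theta-c)$ and to exponents $\log|\theta|/\log n$, because these are scalars of a longer program.

Intuitively, a program treats its neurons as a Gaussian point cloud. It cuts the cloud by finitely many adaptively chosen hyperplanes, and learns the number of points and the first two moments in each cell. A crowded cell is governed by a local central limit theorem, and a sparse cell can be listed point by point. Combining the two descriptions, we approximate $\mathbb EF$ uniformly in $n$ by functions from an o-minimal structure. Such functions cannot oscillate. Thus a program can count neurons exactly, yet it cannot detect the parity of $n$ with nonvanishing advantage.

**Corollary 5.2.** *Every ReLU network converges in finite-dimensional distribution to a mixture of GPs.*

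**Corollary 5.3.** *Train a ReLU network by a fixed number of gradient steps on fixed data, with square or cross-entropy loss. Let each initialization scale, layer multiplier and learning rate be any function of the form $cn^a$. Then any $k$ outputs of the trained network converge jointly in distribution in $[-\infty,\infty]^k$.*

One would like a test on the architecture that says when the mixture in Corollary 5.2 is a single GP. No such test exists.

**Theorem 5.4 (Undecidability).** *No algorithm decides whether a given ReLU network converges to a Gaussian process. This remains true if, between the embeddings and biases and the readout, the network uses only ReLU, skip connections with coefficients $\pm1$, and either*

*(a) $\mathrm{LN}$; or*

*(b) $\mathrm{LN}_\varepsilon$, for any one fixed $\varepsilon\in(0,1)$, and attention with logits $q^\top k/\sqrt n$.*

In (b) every layer is continuous, so the phenomenon does not depend on a convention for $0/0$. The networks in the proof are designed for the purpose, and those in (b) apply attention without query and key projections.

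**Proposition 5.5.** *There is a network as in Theorem 5.4(a), with one additional coordinatewise sine activation, whose output does not converge in distribution.*

**A Brief Guide to the Appendix.** Appendix A derives the corollaries from Theorem 5.1. Appendix B proves Theorem 5.4 and Proposition 5.5, and can be read on its own. Appendix C develops the tools for Theorem 5.1, which is proved in Appendix D.

## 6 Related Works

**Master Theorems.** Yang [22] added transposes and removed rank stability for pseudo-Lipschitz programs. Yang and Hu [23] applied this to training. Recent work gives Wasserstein rates for Lipschitz programs [2] and a second-order theory of fluctuations [20]. In all of these, regularity assumptions make the empirical moments converge to constants.

**Non-Gaussian Limits of Attention.** Hron et al. [7] observed that $1/\sqrt n$ attention with finitely many heads has non-Gaussian limits. Sakai et al. [16] identified the limit for one layer. The closest work to ours is by Zhu and Li [24], who treat multilayer transformers. They assume pseudo-Lipschitz nonlinearities, and their queries and keys come from disjoint sets of matrices. Under those conditions they cover smooth activations and describe the limit explicitly through conditionally Gaussian scores. Theorem 5.1 needs neither condition, and Appendix B shows that Poisson variables then enter the limit.

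**Logical Limit Laws.** Our results follow a pattern from finite model theory. Some languages obey limit laws [6], while others can interpret arithmetic on rare substructures [17]. Adam-Day et al. [1] prove a limit law for graph networks with Lipschitz operations and averaging. Our use of VC theory to approximate integrals by definable functions comes from Koiran [10] and Karpinski and Macintyre [8]. Conditioning through a ratio of local limit theorems is classical; see [4].

## 7 Conclusion

For ReLU networks with layernorm and attention, the side conditions of tensor program theory are not needed for a limit to exist. They matter for its Gaussianity, and no decidable condition captures that property exactly. Whether a limit always exists with $\tanh$, sigmoid gates, or batchnorm over larger batches remains open. By Proposition 5.5, a proof would need more than smoothness and growth bounds.

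## A Writing ReLU Networks in $\mathrm{Netsor}^{\mathrm{PL}}$

**Forward pass.** Fix finitely many inputs. Embeddings and biases are linear combinations of $\mathbf 1$ and standard Gaussian vectors. A convolution is a sum of MatMuls, as in [21]. Gate and LinComb give
$$|x|=x_++(-x)_+,\qquad \max(x,y)=y+(x-y)_+,\qquad\min(x,y)=x-(x-y)_+.$$
They also give $\operatorname{sgn}x=1[x>0]-1[-x>0]$, and hence batchnorm over two inputs. Layernorm and attention are linear combinations whose coefficients are elementary functions of $n$ and of Moments.

*Proof of Corollary 5.2.* For every computed vector $x$, the scalar $\langle x,x\rangle$ is bounded in probability. This follows by induction over the layers:

- weight matrices have operator norms bounded in probability;
- ReLU, pooling and skip connections are Lipschitz;
- normalized vectors satisfy $\langle x,x\rangle\le1$;
- attention returns a convex combination of its values.

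By Theorem 5.1, the Gram matrix $K_n=(\langle x^i,x^j\rangle)$ of the final vectors therefore converges in distribution to a finite random matrix $K$. Given $K_n$, the outputs are $\mathcal N(0,K_n)$. Their characteristic function $\mathbb Ee^{-u^\top K_nu/2}$ converges to $\mathbb Ee^{-u^\top Ku/2}$. ∎

*Proof of Corollary 5.3.* Backpropagation through a weight matrix is MatMul with its transpose. Through ReLU and max pooling it is a combination of Gates. Through layernorm and attention it is a LinComb with elementary coefficients. Batchnorm over two inputs has derivative zero. At points of nondifferentiability we use any fixed convention expressible by comparisons.

Updates of vector parameters are LinCombs. As in [23], a trained matrix has the form $cn^aW+\sum_s\theta_sy^s(x^s)^\top$. Its product with $h$ is
$$cn^aWh+\sum_s n\theta_s\langle x^s,h\rangle y^s,$$
and similarly for its transpose. So the trained outputs are scalars of a program, and Theorem 5.1 applies. ∎

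## B Example Networks That Count Their Neurons

### B.1 Selecting a bounded number of neurons

Fix $\varepsilon\in[0,1)$. Take independent bias vectors $g$, with $\mathcal N(0,1-\varepsilon)$ entries, and $g^i,\tilde g^i$ for $0\le i\le r$, with $\mathcal N(0,1)$ entries. Define
$$t=|\mathrm{LN}_\varepsilon(g)-g|,\qquad w^i=(t-|g^i|-|\tilde g^i|)_+ .$$
Let $S_i$ be the support of $w^i$, and let $N_i=|S_i|$.

**Lemma B.1.** *The variable $\|t\|^2$ converges in distribution to some $\Lambda\in(0,\infty)$. The vector $N=(N_0,\dots,N_r)$ converges in distribution to a vector whose entries are iid Poisson with mean $\Lambda/\pi$ given $\Lambda$. With probability tending to one:*

- *the $S_i$ are disjoint and have size at most $\log n$;*
- *the nonzero entries of each $w^i$ lie in $[n^{-0.6},n^{-0.4}]$ and differ pairwise by at least $n^{-0.6}$.*

*Proof.* Let $\sigma^2$ be the empirical variance of $g$, and let $\lambda=(\sigma^2+\varepsilon)^{-1/2}-1$. Then
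$$t=|\lambda(g-\bar g\mathbf 1)-\bar g\mathbf 1|,\qquad \|t\|^2=n\lambda^2\sigma^2+n\bar g^2.$$
The central limit theorem gives the first claim, and also $\max_\alpha t_\alpha=O_P(\sqrt{\log n/n})$.

Given $g$, the events $\alpha\in S_i$ are independent. The region $|x|+|y|<t_\alpha$ has area $2t_\alpha^2$, so each event has probability $\pi^{-1}t_\alpha^2(1+O(t_\alpha^2))$. The Poisson limit follows. The conditional expected number of overlaps is $O(\sum t_\alpha^4)$, which tends to zero in probability.

On $(0,\infty)$, the entry $w^i_\alpha$ has conditional density at most $t_\alpha$. Also $\sum t_\alpha\le\sqrt n\|t\|$. So the expected number of entries in $(0,n^{-0.6})$ is at most $n^{-0.1}\|t\|$. The expected number of pairs of nonzero entries closer than $n^{-0.6}$ is at most $2n^{-0.1}\|t\|^3$. ∎

We work on this event from now on.

### B.2 Reduction from Hilbert's tenth problem

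It is undecidable whether an integer polynomial has a zero in positive integers [13]. Any such equation can be converted into an equisolvable system $\mathcal E$ in nonnegative integers $N_0,\dots,N_r$, consisting of $N_0=1$ and equations
$$N_i+N_j=N_k\quad(i\ne j),\qquad\qquad (N_a-N_b)^2=N_a+N_b. \tag{1}$$
Moreover, the linear equations can be made to force $N_a>N_b$ in each quadratic one.

To see this, define a zero $o$ by $o+N_0=N_0$. Express equality by $x+o=y$, which also lets us copy unknowns. Express positivity by $x'+N_0=x$. For positive $x$, we have $y=x^2$ exactly when some $a,b\ge0$ satisfy
$$b+x=a,\qquad a+b=y,\qquad (a-b)^2=a+b,$$
the witnesses being $a,b=x(x\pm1)/2$. Products are obtained from $(x+y)^2=x^2+y^2+xy+xy$.

In each case of Theorem 5.4 we will compute from the biases a vector $y$ such that
$$\langle y,y\rangle-1[N\text{ solves }\mathcal E]\to0\quad\text{in probability}. \tag{2}$$
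Let the network output $v^\top(U\xi+y)/\sqrt n$, where $U$ has standard Gaussian entries and is independent of $y$. Its limit is the mixture with random kernel
$$K(\xi,\xi')=\xi^\top\xi'+\beta,\qquad \beta\sim\mathrm{Bernoulli}(p_{\mathcal E}).$$
Here $p_{\mathcal E}$ is the probability that the Poisson vector of Lemma B.1 solves $\mathcal E$. That vector takes every value in $\{0,1,\dots\}^{r+1}$ with positive probability. So $p_{\mathcal E}<1$ always, and $p_{\mathcal E}>0$ exactly when $\mathcal E$ is solvable. The limit is thus a GP exactly when $\mathcal E$ has no solution. It remains to achieve (2).

### B.3 Proof of Theorem 5.4(a)

Take $\varepsilon=0$, and put $R(w)=(-\mathrm{LN}(w))_+$. At every neuron outside the support of $w$, direct calculation gives
$$R(w)_\alpha=\sqrt{\frac{\rho(w)}{n-\rho(w)}},\qquad \rho(w)=\frac{(\sum_\beta w_\beta)_+^2}{\sum_\beta w_\beta^2},\qquad\rho(0)=0. \tag{3}$$
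So layernorm reports $\rho(w)$ to all those neurons.

Let $e^i=\min(\mathbf 1,\mathrm{LN}(w^i)_+)$. Off $S_i$ we have $\mathrm{LN}(w^i)\le0$. On $S_i$ we have
$$\mathrm{LN}(w^i)_\alpha\ge\sqrt n\,w^i_\alpha/\|w^i\|-1\ge n^{0.3}/\sqrt{\log n}-1.$$
Hence $e^i=1_{S_i}$ for large $n$, and
$$\rho(e^k)=N_k,\qquad\rho(e^i+e^j)=N_i+N_j,\qquad\rho(e^a-e^b)=\frac{(N_a-N_b)_+^2}{N_a+N_b}.$$
The nonzero entries of $w^0$ are distinct. By Cauchy–Schwarz, $\rho(w^0)=\rho(e^0)$ exactly when $N_0\le1$.

Summing over the two kinds of equations in (1), define
$$\Delta=|R(w^0)-R(e^0)|+\sum|R(e^i+e^j)-R(e^k)|+\sum|R(e^a-e^b)-R(e^0)|.$$
By (3), $\Delta$ equals a constant $\delta\ge0$ outside $S=\bigcup S_i$. When $N_0\ge1$, we have $\delta=0$ exactly when $N$ solves $\mathcal E$.

Finally set
$$z=\Big(R(e^0)-\sum_ie^i\Big)_+,\qquad y=\mathrm{LN}(z)-\mathrm{LN}(\min(z,\Delta)).$$
Then $z=\kappa1_{S^c}$ with $\kappa=\sqrt{N_0/(n-N_0)}$, and $\min(z,\Delta)=\min(\kappa,\delta)1_{S^c}$. Layernorm is invariant under positive scaling. So $y=0$ unless $\kappa>0$ and $\delta=0$. In that case $y=\mathrm{LN}(1_{S^c})$ and $\langle y,y\rangle=1$. This proves (2). ∎

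### B.4 Proof of Theorem 5.4(b)

Write $[x,x']=\tanh(x^\top x'/\sqrt n)$. Attention with query $x$, keys $\pm x'$ and values $\pm z$ returns $[x,x']\,z$. Representing a scalar $\theta$ by $\theta\mathbf 1$, the network can therefore form products of brackets, sums, absolute values, and
$$A(\theta)=[\theta\mathbf 1,\mathbf 1]=\tanh(\sqrt n\,\theta).$$
For $\theta\ge0$ we have $\frac12\min(1,\sqrt n\theta)\le A(\theta)\le\sqrt n\theta$. So the eightfold iterate $A^8(\theta)$ tends to $1$ if $\theta\ge n^{-3.5}$, and to $0$ if $\theta\le n^{-4.5}$.

Let $s=[t,t]^2$, so that $ns$ converges in distribution to $\Lambda^2$. With probability tending to one,
$$e^i:=\min(w^i,s\mathbf 1)=s1_{S_i},\qquad c_i:=[e^i,\mathbf 1]=\tanh(sN_i/\sqrt n).$$
Associate with the equations (1) the quadratic forms
$$N_0(N_i+N_j-N_k)\qquad\text{and}\qquad(N_a-N_b)^2-N_0(N_a+N_b).$$
Each such form $Q$ satisfies $Q(c)=(s^2/n)\,Q(N)+O_P(n^{-6})$, where $Q(N)$ is an integer and $s^2/n$ has order $n^{-3}$.

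To test whether $N_0\le1$, use
$$J=[e^0,\mathbf 1][w^0,w^0]-[e^0,w^0][w^0,\mathbf 1].$$
Both products are $O_P(n^{-2.8})$, and every argument of $\tanh$ here is $O_P(n^{-0.9})$. Therefore
$$J=\frac sn\sum_{\{\alpha,\beta\}\subseteq S_0}(w^0_\alpha-w^0_\beta)^2+O_P(n^{-4.6}).$$
The sum is zero if $N_0\le1$, and at least $n^{-1.2}$ otherwise.

Put $\Delta=|J|+\sum_Q|Q(c)|$. Outside an event of vanishing probability, $\Delta\le n^{-4.5}$ if $N$ solves $\mathcal E$, and $\Delta\ge n^{-3.5}$ if $N_0\geq1$ and $N$ does not solve $\mathcal E$. Also $A^8(c_0)-1[N_0\ge1]\to0$ in probability. Thus $y=(A^8(c_0)-A^8(\Delta))_+\mathbf 1$ satisfies (2). ∎

### B.5 Proof of Proposition 5.5

Apply Section B.3 to the system whose only equation is $N_0=1$. Then $(-y)_+=\sqrt{n-1}\,1_{S_0}$ when $N_0=1$, and $(-y)_+=0$ otherwise. Replace $y$ in the output by
$$y'=\mathrm{LN}\big((\sin((-y)_+))_+\big).$$
With probability tending to one,
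$$\langle y',y'\rangle=1[N_0=1]\cdot1[\sin\sqrt{n-1}>0].$$
The probability that $N_0=1$ has a positive limit, and $\sin\sqrt{n-1}$ takes each sign infinitely often. So the output has two different subsequential limits. ∎

## C Theoretical Tools

### C.1 O-minimality

*Definable* means first-order definable, with real parameters, in the Pfaffian closure of the real field. We use three published facts.

**(O1)** This structure is o-minimal and defines $\exp$, hence every elementary function. A $C^1$ function on a definable open set is definable if its partial derivatives are definable and $C^1$ [18].

**(O2)** Definable functions are closed under composition, case distinction, and taking limits in one variable. They are $C^1$ on a dense open definable set. A bounded definable function of one variable has limits at $0^+$ and at $\infty$. If $f(s,x)$ is bounded and definable with $x\in\mathbb R$, the total variation of $f(s,\cdot)$ is bounded uniformly in $s$. These follow from the monotonicity and cell decomposition theorems [5].

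**(O3)** Every definable family of sets has finite VC dimension [11].

**Lemma C.1.** *For a polynomial $\psi$ on $\mathbb R^d$, the integral*
$$I(\ell)=\int_{\{\ell_1>0,\dots,\ell_k>0\}}\psi(x)e^{-|x|^2/2}dx$$
*is a definable function of the coefficients of the affine functions $\ell_1,\dots,\ell_k$.*

*Proof.* Induct on $d$, the case $d=0$ being trivial. Consider the dense open set of parameters where no $\ell_i$ is constant and no two are proportional. There $I$ is $C^1$. Its derivative when $\ell_i$ moves in the direction of an affine function $h$ is
$$\frac1{|\nabla\ell_i|}\int_{\{\ell_i=0,\ \ell_j>0\ \forall j\ne i\}}h(x)\psi(x)e^{-|x|^2/2}\,d\mathcal H^{d-1}(x).$$
Choose semialgebraic orthonormal coordinates on $\{\ell_i=0\}$, centered at its point $x_0$ nearest the origin. The derivative becomes $e^{-|x_0|^2/2}$ times a combination, with semialgebraic coefficients, of integrals of the same kind in dimension $d-1$. It is definable by induction.

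By (O2) and (O1), $I$ is definable on a dense open set. It is continuous wherever no $\ell_i$ vanishes identically, so it is definable there by taking limits. Elsewhere it is zero. ∎

Call a function *tame* if it is a uniform limit, on its domain, of bounded definable functions. The domain itself need not be definable.

**Lemma C.2.** *Let $f(s,x)$ be bounded and definable.*

*(a) For any finite Borel measure $\nu$, the function $s\mapsto\int f(s,x)\,\nu(dx)$ is tame.*

*(b) If $x\in\mathbb R$, then $(s,N,p)\mapsto\mathbb Ef(s,\mathrm{Bin}(N,p))$ is tame, for integers $N\geq0$ and $p\in[0,\frac12]$.*

*Proof.* (a) This is the argument of [8, 10]. Normalize $\nu$, and round $f$ to finitely many values. Its level sets form VC classes by (O3). The uniform law of large numbers [19] gives points $x_1,\dots,x_l$ such that $\frac1l\sum_if(s,x_i)$ approximates the integral uniformly in $s$. This average is definable.

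(b) Fix a large $\lambda$. If $Np\ge\lambda$, the Berry–Esseen theorem and the variation bound in (O2) let us replace the binomial by $Np+\sqrt{Np(1-p)}\,Z$, with $Z$ standard Gaussian. The error is $O(\lambda^{-1/2})$, and (a) applies to the result. If $Np<\lambda$, truncate the binomial sum at $k\le\lambda^2$, with error $O(1/\lambda)$. Each remaining weight $\binom Nkp^k(1-p)^{N-k}$ is definable in $(N,p)$. ∎

### C.2 Moments of log-concave samples

Let $m(x)\in\mathbb R^q$ list the monomials of degree one and two in $x\in\mathbb R^d$. The *moment sum* of a list of points is the sum of $m$ over the list. Constants $C,c>0$ depend only on $d$, and $C_R,c_R$ also on $R$.

There are constants $A,a>0$, depending only on $d$, such that every log-concave density with mean zero and identity covariance satisfies [9]
$$\rho(x)\le Ae^{-a|x|}. \tag{4}$$

**Lemma C.3.** *Let $\rho\le2Ae^{-a|x|}$ be a nonnegative log-concave function, and let $\chi(u)=\int e^{iu\cdot m(x)}\rho(x)dx$. Then $|\chi(u)|\le C|u|^{-1/4}$. If $\rho$ is a probability density, the covariance $\Gamma$ of $m$ satisfies $cI\preceq\Gamma\preceq CI$.*

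*Proof.* We may assume $|u|$ is large. Write $u\cdot m(x)=x^\top Bx+b^\top x$ with $B$ symmetric, and let $\lambda=\|B\|_{\rm op}$. On each line $\rho$ is unimodal, so its variation is at most twice its maximum. These maxima have bounded integral over any family of parallel lines.

If $\lambda\ge|b|^{1/2}$, apply van der Corput's second derivative estimate along an extremal eigenvector of $B$. This gives $|\chi|\le C\lambda^{-1/2}$. Otherwise, integrate by parts along $b$, with amplitude $e^{ix^\top Bx}\rho(x)$. This gives $|\chi|\le C(1+\lambda)/|b|$. Both bounds are at most $C|u|^{-1/4}$.

The upper bound on $\Gamma$ follows from the bound on $\rho$. The lower bound follows from $|\chi(u)|\ge1-\frac12u^\top\Gamma u$, applied on a fixed sphere where $|\chi|\le\frac12$. ∎

For a log-concave probability density $\mu$, let $b_\mu$ and $\Gamma_\mu$ be the mean and covariance of $m$. Let $g_{\mu,N}$ be the density of $\mathcal N(Nb_\mu,N\Gamma_\mu)$, and put
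$$D_{\mu,N}(t)=|(N\Gamma_\mu)^{-1/2}(t-Nb_\mu)|.$$

**Lemma C.4 (Uniform local limit theorem).** *For $N\ge N_*:=4q+4$, the moment sum of $N$ iid points from $\mu$ has a continuous density $f_{\mu,N}$, and*
$$\|f_{\mu,N}-g_{\mu,N}\|_\infty\le CN^{-1/2}\det(N\Gamma_\mu)^{-1/2}.$$
*Moreover $\|f_{\mu,N}-g_{\mu,N}\|_1\to0$ as $N\to\infty$, uniformly in $\mu$.*

*Proof.* An invertible affine change of $x$ induces one of $m(x)$, so we may assume (4). Let $\chi$ be the characteristic function of the centered vector $m$. By Lemma C.3, outside a fixed ball we have $|\chi(u)|\le\min(\frac12,C|u|^{-1/4})$. The inequality $1-|\chi(2u)|^2\le4(1-|\chi(u)|^2)$ then gives $|\chi(u)|\le e^{-c|u|^2}$ inside the ball.

Third moments of $m$ are uniformly bounded. So inside the ball
$$\big|\chi(u)^N-e^{-Nu^\top\Gamma_\mu u/2}\big|\le CN|u|^3e^{-cN|u|^2},$$
and this integrates to at most $CN^{-(q+1)/2}$. Outside the ball both terms have exponentially small integrals. Fourier inversion gives the first claim.

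For the second, use $\|f-g\|_1=2\int(g-f)_+$. Apply the first claim on $\{D_{\mu,N}\le R\}$ and the Gaussian tail bound outside, with $R$ large. ∎

### C.3 Splitting a conditioned sample

Cut a log-concave probability density $\mu$ by a hyperplane into parts of mass $p\le\frac12$ and $1-p$, with conditional laws $\mu'$ and $\mu''$. Draw $N$ iid points from $\mu$, with moment sum $T$. Let $Y$ be the list of points in the first part, $k$ its length, and $T'$ its moment sum. Write $\mathbb Q$ for the law of $Y$. Under $\mathbb Q$, $k\sim\mathrm{Bin}(N,p)$ and the points are iid from $\mu'$. For $t\in\mathbb R^q$, define
$$\omega=1[k\le3N/4]\;\frac{g_{\mu'',N-k}(t-T')}{g_{\mu,N}(t)}.$$

**Lemma C.5.** *We have*
$$\omega\le C\exp\big(\tfrac12D_{\mu,N}(t)^2-\tfrac12D_{\mu'',N-k}(t-T')^2\big). \tag{5}$$
*For almost every value $t$ of $T$ with $D_{\mu,N}(t)\le R$, the law of $Y$ given $T=t$ is within $C_RN^{-1/2}$ of the measure $\omega\mathbb Q$ in total variation norm.*

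*Proof.* Again assume that $\mu$ satisfies (4). Since $\mu''\le2\mu$, Lemma C.3 puts both $\Gamma_\mu$ and $\Gamma_{\mu''}$ between $cI$ and $CI$. Together with $N-k\ge N/4$, this gives (5).

For the second claim we may take $N$ large in terms of $R$. Then $f_{\mu,N}(t)\ge c_RN^{-q/2}$ by Lemma C.4. On $\{k\le3N/4\}$, Bayes' rule shows that the conditional law of $Y$ has $\mathbb Q$-density
$$f_{\mu'',N-k}(t-T')/f_{\mu,N}(t).$$
By Lemma C.4, this differs from $\omega$ by at most $C_RN^{-1/2}$.

It remains to bound $\Pr(k>3N/4\mid T=t)$. Let $\chi'$ and $\chi''$ be the transforms of Lemma C.3 for the unnormalized restrictions of $\mu$ to the two parts. The measure $\Pr(k>3N/4,\ T\in\cdot)$ has Fourier transform
$$\sum_{k>3N/4}\binom Nk(\chi')^k(\chi'')^{N-k}.$$
We have $|\chi'|\le p$, $|\chi''|\le1-p$ and $\int|\chi'|^{N_*}\le C$. Also $\binom Nk\le N^{N_*}\binom{N-N_*}{k-N_*}$. So the density of this measure is at most
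$$CN^{N_*}\Pr\big(\mathrm{Bin}(N-N_*,p)>3N/4-N_*\big).$$
This is exponentially small, and it remains so after division by $f_{\mu,N}(t)$. ∎

## D Proof of the $\mathrm{Netsor}^{\mathrm{PL}}$ Master Theorem

Polynomials in $\tanh\theta_1,\dots,\tanh\theta_k$ are dense in the continuous functions on $[-\infty,\infty]^k$. So the second assertion of Theorem 5.1 follows from the first. We may assume $0\le F\le1$, and we write $V(n)=\mathbb EF$.

**Proof organization.** Section D.1 reduces the program to a sequence of cuts of a point cloud. Section D.2 randomizes the cuts so that we can condition on them. Section D.3 shows that the conditioning stays in the range of Lemma C.5. Section D.4 integrates out the cuts in reverse order.

### D.1 From programs to cuts

We first remove the matrices, using the Gaussian conditioning identity of [3] in the form given in [21]. Suppose the earlier uses of $W$ are $WH=G$ and $W^\top H'=G'$. Given the past, the next product $Wh$ is distributed as
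$$GH^+h+(H'^+)^\top G'^\top h_\perp+\langle h_\perp,h_\perp\rangle^{1/2}(I-H'H'^+)z,\qquad h_\perp=(I-HH^+)h,$$
where $z$ is a fresh standard Gaussian vector. The same holds for $W^\top$ with the roles exchanged. This identity is exact at every width and for all ranks.

Since $H^+=(H^\top H)^+H^\top$, the expression can be computed by Moment, Scalar and LinComb. We may therefore assume that the only random inputs are $d\geq1$ standard Gaussian vectors. Their rows $X_1,\dots,X_n$ are iid from the standard Gaussian measure $\gamma$ on $\mathbb R^d$.

Group the neurons into classes by the outcomes of the Gates executed so far, allowing empty classes. The *statistic* of a class is its size together with the moment sum of its points. Induction over the lines gives two properties:

- Every scalar is a definable function of the statistics of the current classes.
- On each class, every vector is an affine function of $X_\alpha$, with coefficients definable in those statistics.

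Indeed, LinComb and Scalar clearly preserve both. A Moment sums a quadratic polynomial over each class. A Gate divides each class by the sign of an affine function, and the old statistics are sums of the new ones.

Thus the program amounts to a fixed number $r$ of *cuts*, starting from a single class. Cut $j$ divides a prescribed class into $\{\lambda_j(X_\alpha)>0\}$ and the rest. The affine function $\lambda_j$ depends definably on the current statistics. Finally, $F$ is a definable function of the last statistics, with values in $[0,1]$.

### D.2 Randomizing the cuts

For $\eta>0$, run the same procedure but cut along
$$\ell_j=\lambda_j-\sqrt\eta+\eta\,\zeta_j,$$
where the $\zeta_j$ are independent affine functions with standard Gaussian coefficients. Let $V(n,\eta)$ be the resulting expectation of $F$.

Fix $n$, the points and the $\zeta_j$. For all small $\eta$, induction on $j$ shows that the classes agree with the original ones. The term $-\sqrt\eta$ keeps points with $\lambda_j(X_\alpha)=0$ on the correct side. By dominated convergence,
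$$V(n)=\lim_{\eta\to0^+}V(n,\eta). \tag{6}$$

Each class consists of the sample points in a convex polyhedron $P$, which we call its *cell*. If $\gamma(P)>0$, the conditional law $\gamma_P$ is log-concave. By Lemma C.1, $\gamma(P)$ and the moments of $\gamma_P$ are definable in the $\ell_j$.

Fix an integer $L$, to be chosen below. We label each cell *hidden* or *exposed*:

- The initial cell $\mathbb R^d$ is hidden.
- When a hidden cell $P$ is cut, let $P'$ be the part of smaller Gaussian measure and $P''$ the other, with ties broken by a fixed rule. The part $P''$ stays hidden. The part $P'$ is exposed if it contains at most $L$ points, and is hidden otherwise.
- Parts of an exposed cell are exposed.

The *record* $\mathcal R_j$ consists of $n$, $\eta$, $\ell_1,\dots,\ell_j$, the labels and statistics of the current cells, and the positions of all points in exposed cells. There are at most $rL$ such points. So, after padding, the record lies in a Euclidean space that does not depend on $n$.

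**Lemma D.1.** *Given $(\mathcal R_j,\ell_{j+1})$, the points of a hidden cell $P$ with statistic $(N,t)$ are distributed as $N$ iid points from $\gamma_P$ conditioned on having moment sum $t$. Moreover, the conclusion of Lemma C.5 holds almost surely for the cut $\ell_{j+1}$.*

*Proof.* Consider a reference law under which $\ell_1,\dots,\ell_{j+1}$ have standard Gaussian coefficients, independent of the points. Condition on these functions, on which current cell contains each point, and on the positions of all points outside $P$. The points in $P$ are then iid from $\gamma_P$, and the record reveals only their moment sum. So the first claim holds under the reference law. The second follows there by Fubini's theorem.

The true joint law of the points and $\ell_1,\dots,\ell_{j+1}$ has a density with respect to the reference law. This density is a product of Gaussian likelihood ratios that involve only the $\ell_i$ and $\lambda_i$. It is therefore a function of $(\mathcal R_j,\ell_{j+1})$. Such a change of measure preserves null sets, and it preserves conditional laws given $(\mathcal R_j,\ell_{j+1})$. ∎

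### D.3 Hidden cells remain typical

Fix $\delta>0$, and let $C\geq1$ be the constant in (5). Choose $R_0\le\dots\le R_r$ successively so that
$$q/R_0^2\le\delta,\qquad Ce^{R_j^2/2}\big(q/R_{j+1}^2+e^{-R_{j+1}^2/2}\big)\le\delta. \tag{7}$$
Put $M=Ce^{R_r^2/2}$. Now choose $L$ so large that:

- the error in Lemma C.5 is at most $\delta$ for $R=R_r$ and $N\ge4^{-r}L$;
- the $L^1$ error in Lemma C.4 is at most $\delta/M$ for $N\ge L$.

These choices depend only on $\delta$, $d$ and $r$. From now on $n\ge L$.

Call $\mathcal R_j$ *good* if every hidden cell $P$, with statistic $(N,t)$, satisfies
$$N\ge4^{-j}L\qquad\text{and}\qquad D_{\gamma_P,N}(t)\le R_j.$$
For an iid sample $\mathbb ED^2=q$. So $\mathcal R_0$ is good with probability at least $1-\delta$.

Suppose $\mathcal R_j$ is good. Cutting an exposed cell keeps the record good. If a hidden cell is cut, Lemmas D.1 and C.5 let us replace the conditional law of the points in $P'$ by $\omega\mathbb Q$, with error $\delta$. Under this measure:

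- $P''$ contains at least $N/4$ points;
- the event that $P'$ is hidden with $D>R_{j+1}$ has mass at most $Ce^{R_j^2/2}q/R_{j+1}^2$, by (5) and Markov's inequality;
- the event that $P''$ has $D>R_{j+1}$ has mass at most $Ce^{(R_j^2-R_{j+1}^2)/2}$, by (5).

By (7), the next record is good except with probability $2\delta$. Hence, for all $j$, all $n\ge L$ and all $\eta>0$,
$$\Pr(\mathcal R_j\text{ is not good})\le(2r+1)\delta. \tag{8}$$

### D.4 Backward induction

We construct definable functions $F_r=F,F_{r-1},\dots,F_0$, with values in $[0,1]$, such that almost surely
$$\big|\mathbb E[F_{j+1}(\mathcal R_{j+1})\mid\mathcal R_j]-F_j(\mathcal R_j)\big|\le5\delta\quad\text{whenever }\mathcal R_j\text{ is good}. \tag{9}$$
The same functions serve for all $n\ge L$ and $\eta>0$, which enter only as coordinates of the record.

Suppose $F_{j+1}$ is given. We first approximate its conditional expectation given $s=(\mathcal R_j,\ell_{j+1})$ by a definable function of $s$. If the cell being cut is exposed, then $\mathcal R_{j+1}$ is already a definable function of $s$.

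Suppose the cell is hidden, and use the notation of Section C.3 with $\mu=\gamma_P$. The new record is a definable function of $(s,Y)$ for each fixed $k\le L$. It is a definable function of $(s,k,T')$ when $k>L$. By Lemma C.1, the same holds for
$$\Phi=\min(\omega,M)\,F_{j+1}(\mathcal R_{j+1}).$$
On good records $\omega\le M$. So, by Lemmas D.1 and C.5, the conditional expectation we want is within $\delta$ of $\mathbb E_{\mathbb Q}\Phi$. We evaluate this in stages.

*Many points.* For $k>L$, replace $T'$ by $kb_{\mu'}+(k\Gamma_{\mu'})^{1/2}Z$, where $Z$ is standard Gaussian in $\mathbb R^q$. By the choice of $L$, this changes $\mathbb E_{\mathbb Q}[\Phi\mid k]$ by at most $\delta$. The result is tame in $(s,k)$ by Lemma C.2(a).

*Few points.* For each $k\le L$, apply the definable affine change of variables that gives $\mu'$ mean zero and identity covariance. By (4), the transformed law has a bounded definable density with respect to the fixed finite measure $e^{-a|x|}dx$. So $\mathbb E_{\mathbb Q}[\Phi\mid k]$ is tame in $s$, by Lemma C.2(a) for the $k$-fold product of that measure. If $p=0$, only $k=0$ occurs and there is nothing to integrate.

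*The number of points.* The two cases together give a bounded definable function of $(s,k)$ that is within $2\delta$ of $\mathbb E_{\mathbb Q}[\Phi\mid k]$ at every possible integer $k$. Both $N$ and $p$ are definable in $s$. By Lemma C.2(b), the average over $k\sim\mathrm{Bin}(N,p)$ is within a further $\delta$ of a bounded definable function of $s$.

The error so far is at most $4\delta$. Now $\ell_{j+1}$ is a definable function of $\mathcal R_j$ and the independent Gaussian $\zeta_{j+1}$. Average over $\zeta_{j+1}$ using Lemma C.2(a), with one more error $\delta$, and clip to $[0,1]$. This defines $F_j$ and proves (9).

### D.5 Conclusion of the proof

The record $\mathcal R_0$ consists of $n$, $\eta$ and the moment sum of the whole sample. By Lemmas C.4 and C.2(a), there is a bounded definable function $G$ with $|\mathbb EF_0(\mathcal R_0)-G(n,\eta)|\le2\delta$. Summing (9) over $j$ and using (8) gives
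$$|V(n,\eta)-G(n,\eta)|\le B\delta\qquad(n\ge L,\ \eta>0),$$
where $B=r(2r+6)+2$.

By (O2), $G_0(x)=\lim_{\eta\to0^+}G(x,\eta)$ exists and is a bounded definable function of the real variable $x$. So it converges as $x\to\infty$. By (6), $|V(n)-G_0(n)|\le B\delta$ for all $n\ge L$. Therefore
$$\limsup_{n\to\infty}V(n)-\liminf_{n\to\infty}V(n)\le2B\delta.$$
The constant $B$ does not depend on $\delta$, so $V(n)$ converges. ∎
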